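# The cost of polarization in robust Gram matrix estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a Gram matrix can be estimated in operator norm when its entries are estimated one at a time. The data are $n$ i.i.d. vectors of $\mathbb R^d$ with a well-conditioned Gram matrix and kurtosis at most $4$. The failure probability is $e^{-L}$, where $C\log n\le L\le n/d^2$. In this setting Giulini's estimator has error $O(\sqrt{(d+L)/n})$. We prove that polarization in a fixed basis, applied to arbitrary one-dimensional estimators of at most quadratic growth, has minimax error of order $d\sqrt{L/n}$. If entry $(i,j)$ may be any function of coordinates $i$ and $j$ of the sample, the minimax error is of order
$$\frac{d}{\sqrt n\,\log\bigl(1+d^{1/6}/\sqrt L\bigr)},$$
and an explicit estimator attains it. We also study the practical algorithm of Giulini and Catoni, which polarizes repeatedly in estimated eigenbases. For large $d$, any $L\ge2$ and $n$ large enough, we give a law under which, with probability at least $1/2$, all its iterates have error at least of order $d\sqrt{L/n}$.

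## 1 Introduction

Principal component analysis and least squares regression both require an estimate of the Gram matrix $G=\mathbb E[XX^\top]$ of a random vector $X\in\mathbb R^d$. When $X$ has heavy tails, each value of the quadratic form $N(\theta)=\mathbb E\langle\theta,X\rangle^2$ can still be estimated well by a robust mean estimator (Catoni, 2012). The simplest way to assemble such estimates into a matrix is the polarization identity
$$G_{ij}=\tfrac14\bigl[N(e_i+e_j)-N(e_i-e_j)\bigr].\tag{1.1}$$
Its use in robust statistics goes back to Gnanadesikan and Kettenring (1972). Maronna and Zamar (2002) combine it with a change to an estimated eigenbasis.

Giulini (2018) estimates $N$ uniformly in $\theta$, and obtains a matrix by fitting a quadratic form on an exponentially large net of the sphere. She remarks, without proof, that the directions in (1.1) do not suffice for her bounds. Her experiments use a compromise, also proposed in Catoni (2016), in which (1.1) is applied repeatedly in the eigenbasis of the current estimate. Our aim is to find out how much of her guarantee survives without the net.

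We first fix the setting. Let $\mathcal P_d$ be the set of laws on $\mathbb R^d$ such that
$$\tfrac12\mathrm I\preceq G\preceq2\mathrm I,\qquad \mathbb E\langle\theta,X\rangle^4\le4N(\theta)^2\quad\text{for all }\theta .$$
The sample $X_1,\dots,X_n$ is i.i.d., $X_{\ell i}$ is coordinate $i$ of $X_\ell$, and $\|\cdot\|$ is the operator norm. Given $\epsilon=e^{-L}$ and a class $\mathcal E$ of estimators, put
$$\mathcal R(\mathcal E)=\inf\Bigl\{\rho:\ \text{some }Q\in\mathcal E\text{ satisfies }\sup_{\mathrm P\in\mathcal P_d}\mathrm P^{\otimes n}\bigl(\|Q-G\|>\rho\bigr)\le\epsilon\Bigr\}.$$
The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide numerical constants. Our minimax results hold in the range
$$d,n\ge2,\qquad C_0\log n\le L\le n/d^2,\tag{1.2}$$
where $C_0$ is a large numerical constant.

On $\mathcal P_d$, Proposition 2.4 of Giulini (2018) gives an error $O(\sqrt{(d+L)/n})$ in this range, once $n$ exceeds a constant multiple of $d+L$. This is also the minimax rate for Gaussian data (Ma, Verchand and Samworth, 2024). Later estimators with guarantees of this kind use all the coordinates jointly (Mendelson and Zhivotovskiy, 2020; Abdalla and Zhivotovskiy, 2022; Oliveira and Rico, 2024). Entrywise robust estimators are usually analysed in the maximum norm (Avella-Medina et al., 2018; Ke et al., 2019), which gives $O(d\sqrt{L/n})$ in operator norm. We know of no earlier lower bound for the whole class of entrywise estimators, and of no entrywise estimator with a better rate in the range (1.2).

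We find the exact rates. They compare with Giulini's bound as follows.

| Method | Error | Case $L=d$ |
|---|---|---|
| Net of directions (Giulini) | $\sqrt{(d+L)/n}$ | $d^{1/2}/\sqrt n$ |
| Best estimator using two coordinates per entry | $d\big/\bigl(\sqrt n\log(1+d^{1/6}/\sqrt L)\bigr)$ | $d^{4/3}/\sqrt n$ |
| Best polarization estimator | $d\sqrt{L/n}$ | $d^{3/2}/\sqrt n$ |

Section 2 treats polarization in a fixed basis, and Section 3 the iterated algorithm. Section 4 extends the question to all entrywise estimators. The proofs are collected in Section 5.

## 2 Polarization in a fixed basis

Call $Q$ a *polarization estimator* if
$$Q_{ij}=F^+_{ij}\bigl((X_{\ell i}+X_{\ell j})_{\ell\le n}\bigr)-F^-_{ij}\bigl((X_{\ell i}-X_{\ell j})_{\ell\le n}\bigr),$$
where the $F^\pm_{ij}:\mathbb R^n\to\mathbb R$ are measurable and satisfy
$$|F^\pm_{ij}(z)|\le n\bigl(1+\max_\ell z_\ell^2\bigr).\tag{2.1}$$
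These functions may depend on $n$, $d$ and $L$. Write $\mathcal E_{\rm pol}$ for this class. Condition (2.1) holds for the empirical mean, trimmed means and medians of means of the $z_\ell^2$. It also holds for Giulini's estimator $\widehat N$, whose value lies in $[0,\max z_\ell^2]$.

**Proposition 2.1.** *Under (1.2),*
$$\mathcal R(\mathcal E_{\rm pol})\asymp d\sqrt{L/n}.$$

The proof is in Section 5.2.

Thus the crude inequality $\|Q-G\|\le d\max_{ij}|Q_{ij}-G_{ij}|$ loses nothing, whichever one-dimensional method is used. This confirms Giulini's remark in a quantitative form: her bound fails for polarization by a factor of order $\sqrt{d\min\{d,L\}}$. Since $\operatorname{Tr}G\asymp d$ on $\mathcal P_d$, a bound expressed through the trace must grow at least linearly with it, whereas hers grows like its square root.

The class $\mathcal P_d$ is rotation invariant, so the result holds in every deterministic orthonormal basis. Taking the positive part $Q_+$ does not help, because $\|Q_+-G\|<1/2$ forces $Q_+=Q$.

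## 3 The iterated algorithm

Proposition 2.1 does not cover bases that are random or depend on the data, nor a fixed confidence level. We therefore study separately the algorithm of Giulini (2018, Section 4).

Let $\psi$ be the odd function equal to $-\log(1-t+t^2/2)$ on $[0,1]$ and to $\log2$ on $[1,\infty)$. For $\theta\ne0$ put $z_\ell=\langle\theta,X_\ell\rangle$ and
$$m(\theta)=\frac1n\sum_\ell z_\ell^2,\qquad v(\theta)=\frac1{n-1}\sum_\ell(z_\ell^2-m)^2,\qquad \lambda=m\sqrt{\frac{2L}{nv}\Bigl(1-\frac{2L}n\Bigr)}.$$
Let $S(\theta)$ solve $\sum_\ell\psi\bigl(\lambda(z_\ell^2/S-1)\bigr)=0$, and set $S(0)=0$. For an orthonormal basis $U=(u_i)$ define
$$\Pi(U)=\frac14\sum_{i,j}\bigl[S(u_i+u_j)-S(u_i-u_j)\bigr]u_iu_j^\top .$$
The algorithm starts from $Q_{-1}=\bar G=n^{-1}\sum_\ell X_\ell X_\ell^\top$. It sets $Q_{k+1}=\Pi(U_k)$, where $U_k$ is an eigenbasis of $Q_k$.

**Proposition 3.1.** *There are numerical constants $c,C,d_0>0$ with the following property. For $d\ge d_0$, $L\ge2$ and $n\ge n_0(d,L)$, there is a law in $\mathcal P_d$ under which, with probability at least $1/2$,*
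$$\inf_{k\ge0}\|Q_k-G\|\ge c\,d\sqrt{\frac Ln}\qquad\text{and}\qquad\|\bar G-G\|\le C\,\frac{d+L}{\sqrt{nL}}.$$

The proof is in Section 5.3.

Giulini's experiments use $L=\log10$. With this value the error is at least of order $d/\sqrt n$, however many updates are made. With $L=d$, the starting point $\bar G$ has error $O(\sqrt{d/n})$. The first update multiplies this error by a factor at least of order $d$, and no later update repairs it.

## 4 Generalization

Call $Q$ a *pairwise estimator* if each $Q_{ij}$ is a measurable function of $(X_{\ell i},X_{\ell j})_{\ell\le n}$. No growth condition is imposed. This class $\mathcal E_{\rm pair}$ contains $\mathcal E_{\rm pol}$, entrywise truncated means, and estimators built from pairwise rank correlations and marginal scales.

The class also contains an estimator that beats every polarization estimator. Put
$$x=\frac L{d^{1/3}},\qquad K=\max\{e,x^{-1/4}\},\qquad a=\Bigl(\frac nL\Bigr)^{1/4},\qquad b=ad^{-1/6},\qquad B=Kb .$$
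Let $w(s)$ equal $1$ for $s\le b$, $\log(B/s)/\log K$ for $b\le s\le B$, and $0$ for $s\ge B$. Define
$$f(y)=y\,\mathbf 1\{|y|\le a\},\qquad g(y)=y\,w(|y|),$$
$$\widehat G_{ij}=\frac1{2n}\sum_{\ell=1}^n\bigl[f(X_{\ell i})g(X_{\ell j})+g(X_{\ell i})f(X_{\ell j})\bigr].\tag{4.1}$$

**Proposition 4.1.** *Under (1.2),*
$$\mathcal R(\mathcal E_{\rm pair})\asymp\frac{d}{\sqrt n\,\log\bigl(1+d^{1/6}/\sqrt L\bigr)},$$
*and the estimator (4.1) attains this rate.*

The upper bound is proved in Section 5.4 and the lower bound in Section 5.5.

There are two regimes. For $L\ge d^{1/3}$ the rate is $d^{5/6}\sqrt{L/n}$. The gain over polarization then comes from truncating the two factors at different levels. For $L\le d^{1/3}$ the rate is $d/\bigl(\sqrt n\log(ed^{1/3}/L)\bigr)$, and the logarithm is gained by spreading one truncation over many scales.

The value $4$ of the kurtosis bound plays no special role. All three propositions hold for any larger bound, with constants depending on it in the upper estimates.

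## 5 Proofs

The minimax lower bounds combine two ideas.

The first is a change of measure, in the spirit of the scalar lower bounds of Catoni (2012) and Devroye et al. (2016). An estimator that is accurate with high confidence under $\mathrm P$ must remain close to the Gram matrix *of $\mathrm P$* under a nearby law $\widetilde{\mathrm P}$, even if $\widetilde{\mathrm P}$ has a large kurtosis.

The second is a multiscale construction. We add the same correlation to a whole block of entries. We then cancel its effect on the relevant marginals of $\widetilde{\mathrm P}$ by a telescoping sum over dyadic scales.

### 5.1 Preliminary results

Let $I=\{1,\dots,\lfloor d/2\rfloor\}$ and let $J$ be its complement. For a matrix $M$, let $\operatorname{av}(M)$ be the average of its entries over $I\times J$. Put
$$\operatorname{row}(M)^2=\frac1{|I|}\sum_{i\in I}\Bigl(\frac1{|J|}\sum_{j\in J}M_{ij}\Bigr)^2,$$
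and define $\operatorname{col}(M)$ in the same way from the column averages of this block. Since $\sqrt{|I||J|}\ge d/3$,
$$|\operatorname{av}(M)|\le\operatorname{row}(M)\le3\|M\|/d,\qquad\operatorname{col}(M)\le3\|M\|/d.\tag{5.1}$$

Given finitely supported laws $\alpha,\beta$ on $\mathbb R$, let $\mathsf K(\alpha,\beta)$ be the law of $\xi Y$. Here $\xi$ is a uniform sign, $Y_i\sim\alpha$ for $i\in I$, $Y_j\sim\beta$ for $j\in J$, and all these variables are independent. A pair of coordinates in $I\times J$ then has law
$$\alpha^{\rm even}\otimes\beta^{\rm even}+\alpha^{\rm odd}\otimes\beta^{\rm odd}.$$

An odd signed measure $u$ with $|u|(\mathbb R)\le1$ is the odd part of the law
$$[u]=u+|u|+\bigl(1-|u|(\mathbb R)\bigr)\delta_0,$$
whose mean is $\bar u=\int y\,du(y)$. We shall use the odd measures
$$o_a=\frac{\delta_a-\delta_{-a}}{2a},\qquad s_a=o_a-o_{2a}.$$
Their total variations are $1/a$ and $3/(2a)$, and $\bar o_a=1$, $\bar s_a=0$.

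A *design* consists of a threshold $a_*$ and finitely many types $\tau$. Each type has a scale $a_\tau$, a weight $q_\tau$, and a law that may depend on $t\in[0,1]$. There are two kinds.

* A *moving* type $(u,v)$ has law $\frac{1+t}2\mathsf K([u],[v])+\frac{1-t}2\mathsf K([u],[-v])$. We put $m_\tau=\max\{|\bar u|,|\bar v|\}$.
* A *fixed* type has law $\mathsf K(\alpha,\beta)$ with $\alpha$ and $\beta$ centred. We put $m_\tau=0$.

The coordinates of type $\tau$ are required to lie in $[-4a_\tau,4a_\tau]$. Put
$$p_\tau=q_\tau\min\{1,(a_*/a_\tau)^4\}.$$
Let $\widetilde{\mathrm P}_t$ and $\mathrm P_t$ be the mixtures of the types with weights $q_\tau$ and $p_\tau$ respectively. In both, the remaining mass goes to the uniform law on $\{\pm1\}^d$.

For $(i,j)\in I\times J$, the law $\pi_t$ of this pair of coordinates under $\widetilde{\mathrm P}_t$ and the Gram matrix $G_t$ of $\mathrm P_t$ satisfy
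$$\pi_t=\pi_0+t\sum_{\rm moving}q_\tau\,u_\tau\otimes v_\tau,\qquad (G_t)_{ij}=t\sum_{\rm moving}p_\tau\bar u_\tau\bar v_\tau .\tag{5.2}$$

**Lemma 5.1.** *There is a numerical $\eta_0>0$ such that the following holds. Assume*
$$\sum_\tau q_\tau\le\eta_0,\qquad\sum_\tau p_\tau(a_\tau^4+d^2m_\tau^4)\le\eta_0,\qquad\sum_{a_\tau>a_*}q_\tau\Bigl(\frac{a_\tau}{a_*}\Bigr)^{1/2}\le\frac L{16n}.\tag{5.3}$$
*Then $\mathrm P_t\in\mathcal P_d$, and $\mathrm P_t^{\otimes n}(E)\le\epsilon$ implies $\widetilde{\mathrm P}_t^{\otimes n}(E)\le\epsilon^{1/18}$.*

*Proof.* Let $|\theta|=1$. Under type $\tau$, the variable $\langle\theta,Y\rangle$ is a sum of independent centred bounded terms plus a mean of size at most $\sqrt d\,m_\tau$. Its fourth moment is therefore $O(a_\tau^4+d^2m_\tau^4)$. Under the uniform law on the cube, the second moment is $1$ and the fourth is at most $3$. Hence under $\mathrm P_t$,
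$$(1-\eta_0)^2\le N(\theta)^2\le\mathbb E\langle\theta,X\rangle^4\le3+O(\eta_0).$$
This gives the first claim for small $\eta_0$.

For the second, record the type of each observation, counting the cube as one more type. The likelihood ratio of one observation is then $q_\tau/p_\tau$. It exceeds $1$ only when $a_\tau>a_*$, so its moment of order $9/8$ is at most $1+L/(16n)$. Hölder's inequality gives
$$\widetilde{\mathrm P}_t^{\otimes n}(E)\le\epsilon^{1/9}\bigl(e^{L/16}\bigr)^{8/9}=\epsilon^{1/18}.\qquad\square$$

Write $\widetilde{\mathbb E}_t$ for the expectation under $\widetilde{\mathrm P}_t^{\otimes n}$.

**Lemma 5.2.** *Assume (5.3), and that $(G_t)_{ij}=t\Delta'$ on $I\times J$ with $\Delta'\ge\Delta/2>0$. Let $Q$ satisfy $\|Q-G\|\le d\Delta/30$ with probability at least $1-\epsilon$ under every law in $\mathcal P_d$. Suppose that $|Q_{ij}|\le M_0$ on all samples from the design, and that*
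$$(M_0+2)^2\epsilon^{1/18}\le\Delta^2/200.\tag{5.4}$$
*Then $\widetilde{\mathbb E}_t\operatorname{row}(Q-G_t)^2$ and $\widetilde{\mathbb E}_t\operatorname{col}(Q-G_t)^2$ are at most $(\Delta/8)^2$. Moreover $H(t)=\widetilde{\mathbb E}_t\operatorname{av}(Q)$ satisfies*
$$H(1)-H(0)\ge\Delta/4.$$

*Proof.* By (5.1) and Lemma 5.1, both expectations are at most $\Delta^2/100+\Delta^2/200\le\Delta^2/64$. Using (5.1) again, $|H(t)-t\Delta'|\le\Delta/8$. $\square$

In the two applications, the constants are chosen in the following order. First $\eta$ is small compared with $\eta_0$. Then $c_1$ is small depending on $\eta$. Finally $C_0$ is large depending on both. All scales $a_\tau$ are powers of $2$. We let $A$ be the power of $2$ in $[d^2a_*,2d^2a_*)$.

### 5.2 Proof of Proposition 2.1

**Upper bound.** Take $F^\pm_{ij}(z)=\frac1{4n}\sum_\ell\min\{z_\ell^2,\sqrt{n/L}\}$. The fourth moments are bounded, so each bias is $O(\sqrt{L/n})$. By Bernstein's inequality, each deviation is $O(\sqrt{L/n})$ outside an event of probability $2e^{-3L}$. A union bound and $\|M\|\le d\max|M_{ij}|$ conclude.

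**Lower bound.** Put
$$r_a=o_a+\tfrac23s_a,\qquad h_a=o_a*r_a,\qquad\gamma_a=\tfrac1{17}\bigl(7\delta_0+4\delta_a+4\delta_{-a}+\delta_{2a}+\delta_{-2a}\bigr).$$
The measure $r_a$ has total variation $2/a$, and $\bar r_a=1$. The key identity is
$$h_a-h_{2a}=\tfrac{17}3\,s_a*s_a*\gamma_a.\tag{5.5}$$
By scaling it suffices to check it for $a=1$. With $y=\cos\omega$, the Fourier transforms at $\omega$ are
$$\widehat h_1=-\tfrac13\sin^2\!\omega\,(5-2y),\qquad\widehat h_2=-\tfrac13\sin^2\!\omega\;y^2(7-4y^2),$$
$$\widehat s_1^{\,2}=-\sin^2\!\omega\,(1-y)^2,\qquad17\,\widehat\gamma_1=4y^2+8y+5.$$
So (5.5) is the factorization $4y^4-7y^2-2y+5=(1-y)^2(4y^2+8y+5)$.

Let $\Delta=c_1\sqrt{L/n}$. By (1.2) we may assume $d\Delta\le\eta$. Let $a_*=\sqrt{\eta/\Delta}\ge1$, and take the following moving types.

| Range | $u$ | $v$ | Scale | Weight |
|---|---|---|---|---|
| one type | $o_1/(2\sqrt d)$ | $r_1/(2\sqrt d)$ | $1$ | $4d\Delta$ |
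| $1\le a<A$ | $\frac a2s_a$ | $-\frac a2s_a*\gamma_a$ | $a$ | $68\Delta/(3a^2)$ |
| one type | $\frac A2o_A$ | $-\frac A2r_A$ | $A$ | $4\Delta/A^2$ |

The types in the middle row have $m_\tau=0$. The first sum in (5.3) is $O(d\Delta)$. The second is, up to a numerical factor, at most
$$d\Delta+\sum_a\Delta a^2\min\{1,(a_*/a)^4\}+\frac{d^2\Delta a_*^4}{A^2}\lesssim d\Delta+\Delta a_*^2\le2\eta .$$
The third is $O(\Delta/a_*^2)=O\bigl(c_1^2L/(\eta n)\bigr)$. Hence (5.3) holds. By (5.2),
$$\Delta'=\Delta\bigl(1-(a_*/A)^4\bigr)\ge\Delta/2 .$$

Suppose that a polarization estimator $Q$ has error at most $d\Delta/30$ with probability at least $1-\epsilon$ throughout $\mathcal P_d$. All coordinates are bounded by $4A$, so (2.1) gives $M_0=O(n^4/c_1)$. Since $\epsilon\le n^{-C_0}$, condition (5.4) holds. Lemma 5.2 gives $H(1)>H(0)$.

On the other hand, (5.5) gives
$$\sum_\tau q_\tau\,u_\tau*v_\tau=\Delta\Bigl(h_1-\sum_{1\le a<A}(h_a-h_{2a})-h_A\Bigr)=0 .$$
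Since $v$ is odd, the images of $u\otimes v$ under the sum and the difference of the coordinates are $u*v$ and $-u*v$. So by (5.2), for $(i,j)\in I\times J$, neither $X_{\ell i}+X_{\ell j}$ nor $X_{\ell i}-X_{\ell j}$ has a law depending on $t$ under $\widetilde{\mathrm P}_t$. The expectations of $F_{ij}^+$ and $F_{ij}^-$ are therefore constant in $t$, and so is $H$. This contradiction proves $\mathcal R(\mathcal E_{\rm pol})\ge d\Delta/30$. $\square$

### 5.3 Proof of Proposition 3.1

Here $d$ and $L$ are fixed, $o(\cdot)$ refers to $n\to\infty$, and $O_{d,L}$ allows constants depending on $d$ and $L$. We choose a small numerical $\eta$, and then a large $d_0$.

**Step 1: the law.** Let $D$ be a positive diagonal matrix whose squared entries are distinct points of $[1,1+\eta]$. Let $W$ have independent coordinates, uniform on $[-\sqrt3,\sqrt3]$. Let $Y$ have independent coordinates, equal to $2$ with probability $1/3$ and to $-1$ otherwise. Thus $\mathbb EY_i=0$ and $\mathbb EY_i^2=\mathbb EY_i^3=2$. Put
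$$p=50L/n,\qquad a^2=\eta\sqrt{n/L}.$$

With probability $p$ let $X=aY$, and call this observation an outlier. Otherwise let $X=DW$. Then $G=(1-p)D^2+2pa^2\mathrm I\to D^2$. The vector $DW$ has kurtosis at most $3$, and the outliers add $O(pa^4)=O(\eta^2)$ to the fourth moment in any unit direction. So the law belongs to $\mathcal P_d$ for large $n$.

Let $\nu$ be the number of outliers, and put
$$\Gamma(y,y')=(y+y')^6-(y-y')^6=12y^5y'+40y^3y'^3+12yy'^5 .$$
Note that $\mathbb E\,\Gamma(Y_i,Y_j)=160$ for $i\ne j$. With probability at least $1/2$, the following statements all hold.

1. $25L\le\nu\le75L$.
2. The average of $\Gamma(Y_{\ell i},Y_{\ell j})$ over the outliers $\ell$ and over $I\times J$ is at least $100$.
3. $|\operatorname{av}(\bar G-G)|\le120/(d\sqrt n)$.
4. The empirical moments of order at most four of the other observations are within $o(1)$ of those of $DW$.
5. $\|\bar G-G\|\lesssim(d+L)/\sqrt{nL}$.

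By Chebyshev's inequality, the first three statements fail with probabilities at most $0.04$, $0.01$ and $0.01$. For the second we use that the conditional variance is $O(1/d)$. The fourth is the law of large numbers.

For the fifth we use Theorem 5.39 of Vershynin (2012). It implies that $k$ independent isotropic vectors $V_\ell$ with bounded sub-Gaussian norm satisfy $\|\sum_\ell(V_\ell V_\ell^\top-\mathrm I)\|\lesssim\sqrt{kd}+d$ with probability at least $0.99$. Applied to each group of observations, it gives
$$\|\bar G-G\|\lesssim\sqrt{d/n}+L/n+a^2(d+L)/n\lesssim(d+L)/\sqrt{nL}.$$
From now on we work on the event where the five statements hold.

**Step 2: the eigenbases.** The estimates of this step are uniform over $1\le|\theta|\le2$. We have $m(\theta)=|D\theta|^2+o(1)$ and
$$v(\theta)=2|D\theta|^4-\frac65\sum_i(D\theta)_i^4+\frac{\eta^2}L\sum_{\rm outliers}\langle\theta,Y_\ell\rangle^4+o(1).\tag{5.6}$$
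Hence $m$, $v$ and $\lambda\sqrt n$ stay bounded away from $0$ and $\infty$.

Put $\chi(t)=t-\psi(t)$. Then $\chi(t)=t^3/6+O(t^4)$ for $|t|\le1$. For $s\in[m/2,2m]$ let $t_\ell=\lambda(z_\ell^2/s-1)$. This number is $O_{d,L}(1)$ for an outlier and $O_{d,L}(n^{-1/2})$ otherwise. Therefore
$$\sum_\ell\psi(t_\ell)=n\lambda\Bigl(\frac ms-1\Bigr)-\sum_{\rm outliers}\chi(t_\ell)+o(1).$$
The left-hand side is non-increasing in $s>0$. It is positive at $m/2$ and negative at $2m$. So $S$ lies between these two values, and
$$m-S=\frac S{n\lambda}\Bigl(\sum_{\rm outliers}\chi(t_\ell)+o(1)\Bigr)=O_{d,L}(n^{-1/2}),\tag{5.7}$$
where $t_\ell$ is now evaluated at $s=S$.

Polarization of $m$ in any basis returns $\bar G$. Hence
$$\sup_U\|\Pi(U)-\bar G\|=O_{d,L}(n^{-1/2}).\tag{5.8}$$
Thus $Q_k=D^2+o(1)$ uniformly in $k\ge-1$. The matrix $D^2$ has simple eigenvalues, and $\Pi(U)$ is unchanged when the $u_i$ are permuted or change sign. We may therefore assume that every basis used by the algorithm satisfies $u_i=e_i+o(1)$, uniformly in $k$.

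**Step 3: the common bias.** Let $U$ be such a basis, and let $\theta=u_i\pm u_j$ with $(i,j)\in I\times J$. By (5.6), $v(\theta)=28/5+O(\eta)+o(1)$. Consequently
$$\zeta:=\frac{\lambda a^2}S=\eta\sqrt{2/v}\,(1+o(1)),\qquad\frac{\zeta^2}6=\frac{5\eta^2}{84}\bigl(1+O(\eta)+o(1)\bigr).$$
For an outlier, $t_\ell=\zeta(Y_{\ell i}\pm Y_{\ell j})^2+o(1)$. Expanding $\chi$ in (5.7) gives
$$m(\theta)-S(\theta)=\frac{a^2\eta^2}n\sum_{\rm outliers}\Bigl[\frac5{84}(Y_{\ell i}\pm Y_{\ell j})^6+O(\eta)\Bigr]+o(n^{-1/2}).$$

Subtract the expressions for the two signs and average over $I\times J$. By (5.8), replacing $u_i$ with $e_i$ in the resulting bilinear form costs $o(n^{-1/2})$. Statements 1 and 2 then give
$$\operatorname{av}\bigl(\bar G-\Pi(U)\bigr)\ge\frac{a^2\eta^2\nu}{4n}\Bigl(\frac{500}{84}-O(\eta)\Bigr)-o(n^{-1/2})\ge25\,\eta^3\sqrt{L/n}.$$
For $d\ge d_0$, statement 3 yields $|\operatorname{av}(Q_k-G)|\ge12\,\eta^3\sqrt{L/n}$ for every $k\ge0$. We conclude by (5.1). $\square$

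### 5.4 Proof of Proposition 4.1: upper bound

Apply $f$ and $g$ coordinatewise, and abbreviate $f(X)$ and $g(X)$ to $f$ and $g$. The matrix $\widehat G$ is the symmetric part of $M=n^{-1}\sum_\ell f(X_\ell)g(X_\ell)^\top$, so it suffices to bound $\|M-G\|$. Let $\theta,\theta'$ denote unit vectors. We shall use
$$\mathbb E\langle\theta,X\rangle^4\le16,\qquad|f|\le\sqrt d\,a,\qquad|g|\le\min\{|X|,\sqrt d\,B\},\qquad\mathbb E|f-X|^2\le16d/a^2 .$$
We also have $B\le ea$ and $L/n=a^{-4}$. Put
$$\rho=dB/a^3=Kd^{5/6}\sqrt{L/n}.$$

**Bias.** Write $fg^\top-XX^\top=(f-X)g^\top+X(g-X)^\top$. Then
$$\mathbb E|\langle\theta,f-X\rangle\langle\theta',g\rangle|\le\sqrt d\,B\sum_i|\theta_i|\,\frac{\mathbb EX_i^4}{a^3}\le16\rho,$$
$$\mathbb E|\langle\theta,X\rangle\langle\theta',g-X\rangle|\le\sum_j|\theta'_j|\,\frac{\mathbb E|\langle\theta,X\rangle||X_j|^3}{b^2}\le\frac{16\sqrt d}{b^2}\le16\rho ,$$
where $X_i$ and $X_j$ denote coordinates of $X$. Hence $\|\mathbb EM-G\|\le32\rho$.

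**Deviations.** The variable $\langle\theta,f\rangle\langle\theta',g\rangle$ is bounded by $daB$. Its second moment is at most
$$2\,\mathbb E\langle\theta,X\rangle^2|X|^2+2dB^2\,\mathbb E|f-X|^2\le32\bigl(d+d^2B^2/a^2\bigr)=:\sigma^2 .$$
Talagrand's inequality for suprema of bounded empirical processes (Bousquet, 2002) gives, with probability at least $1-\epsilon$,
$$\|M-\mathbb EM\|\lesssim\mathbb E\|M-\mathbb EM\|+\sigma\sqrt{L/n}+daBL/n\lesssim\mathbb E\|M-\mathbb EM\|+\rho .$$

**Expectation.** Let $r=(d^{-1}\sum_iX_i^4)^{1/4}$. Then $|X|^2\le dr^2$ and $\mathbb Er^4\le16$. Decompose
$$fg^\top=w(r)XX^\top+X\bigl(g-w(r)X\bigr)^\top+(f-X)g^\top .$$
The first term is an $\ell_4$-norm shrinkage, like that of Fan, Wang and Zhu (2016). The bound on the second uses the near-linearity of $y\log|y|$, familiar from Kalton and Peck (1979).

The first term has norm at most $dB^2$, and the expectation of its square has norm at most $16d$. By the matrix Bernstein inequality (Tropp, 2015), its centred empirical mean has expected norm
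$$O\Bigl(\sqrt{d\log(2d)/n}+dB^2\log(2d)/n\Bigr)=O(\rho),$$
because $\log(2d)\lesssim L$.

We bound the other two terms in Frobenius norm. We have $|w(s)-w(r)|\le|\log(s/r)|/\log K$ and $y^2\log^2y\le1+y^4$ for $y>0$. Therefore
$$|g-w(r)X|^2\le\frac{r^2}{\log^2K}\sum_i\Bigl(1+\frac{X_i^4}{r^4}\Bigr)=\frac{2dr^2}{\log^2K}.$$
So the second term contributes $O\bigl(d/(\sqrt n\log K)\bigr)$. The third contributes $O\bigl(dB/(a\sqrt n)\bigr)=O(\rho)$.

Altogether, with probability at least $1-\epsilon$,
$$\|\widehat G-G\|\lesssim\frac d{\sqrt n}\Bigl(\frac1{\log K}+K\sqrt x\Bigr).$$
The bracket is $O(\sqrt x)$ if $x\ge e^{-4}$, and $O(1/\log(1/x))$ otherwise. In both cases it is $O\bigl(1/\log(1+x^{-1/2})\bigr)$. $\square$

### 5.5 Proof of Proposition 4.1: lower bound

We keep $x=L/d^{1/3}$, but give new values to $b$ and $B$. Put
$$\Psi=\frac1{\log(1+x^{-1/2})},\qquad\Delta=\frac{c_1\Psi}{\sqrt n},\qquad k=\Bigl\lfloor\tfrac34\log_2\max\{1,1/x\}\Bigr\rfloor .$$
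These definitions give
$$x\le\Psi^2\lesssim\max\{1,x\},\qquad k\Psi\lesssim1,\qquad2^{-4k/3}\lesssim\min\{1,x\},\qquad4^k\le\sqrt d .\tag{5.9}$$
In particular, by (1.2), $\Delta\ge c_1/n$ and we may assume $d\Delta\le\eta$.

Let $b\ge1$ be the largest power of $2$ with $\sqrt d\,\Delta b^2\le\eta$. Put
$$B=2^kb,\qquad a_*=(\eta B/\Delta)^{1/3}.$$
By (5.9), $\Delta B^2\le\eta$, so $a_*\ge B$.

**Step 1: the design.** Put $s'_a=s_a$ for $a<A$ and $s'_A=o_A$. We use the identities
$$o_a\otimes o_a-o_{2a}\otimes o_{2a}=s_a\otimes o_a+o_{2a}\otimes s_a,\qquad o_B=\sum_{B\le a\le A}s'_a .\tag{5.10}$$
The moving types are as follows.

| Range | $u$ | $v$ | Scale | Weight |
|---|---|---|---|---|
| one type | $o_1/(2\sqrt d)$ | $o_1/(2\sqrt d)$ | $1$ | $4d\Delta$ |
| $1\le a<b$ | $\frac a2s_a$ | $-\frac a{2\sqrt d}o_a$ | $a$ | $4\sqrt d\,\Delta/a^2$ |
| $1\le a<b$ | $\frac a{2\sqrt d}o_{2a}$ | $-\frac a2s_a$ | $a$ | $4\sqrt d\,\Delta/a^2$ |
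| $B\le a,a'\le A$ | $\frac a2s'_a$ | $-\frac{a'}2s'_{a'}$ | $\max\{a,a'\}$ | $4\Delta/(aa')$ |

For each of the $k$ scales $b\le a<B$ we add two fixed types, each of scale $a$ and weight $q_a=\eta/(ka^4)$:
$$\mathsf R_a=\mathsf K\bigl(\mathrm{Unif}\{\pm2a\},[\tfrac a2s_a]\bigr),\qquad\mathsf C_a=\mathsf K\bigl([\tfrac a2s_a],\mathrm{Unif}\{\pm a\}\bigr).$$

By (5.2) and (5.10),
$$\frac{d\pi_t}{dt}=\Delta\,(o_b\otimes o_b-o_B\otimes o_B)=\Delta\sum_{b\le a<B}\bigl(o_{2a}\otimes s_a+s_a\otimes o_a\bigr).\tag{5.11}$$
Only the first type and the type $a=a'=A$ have $\bar u\bar v\ne0$. Hence again $\Delta'=\Delta(1-(a_*/A)^4)\ge\Delta/2$.

**Step 2: verification of (5.3).** The total weight is $O(d\Delta+\eta)=O(\eta)$.

In the second sum, the first three rows of the table and the fixed types contribute $O(d\Delta+\sqrt d\,\Delta b^2+\eta)=O(\eta)$. In the last row, the types of scale $a$ have total weight at most $16\Delta/(aB)$, and $m_\tau=0$ unless $a=A$. Up to a numerical factor, their contribution is at most
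$$\frac\Delta B\sum_aa^3\min\{1,(a_*/a)^4\}+\frac{d^2\Delta a_*^4}{BA}\lesssim\frac{\Delta a_*^3}B=\eta .$$

Only the last row enters the third sum. Using $b^2>\eta/(4\sqrt d\,\Delta)$ and (5.9), this sum is at most
$$\sum_{a>a_*}\frac{16\Delta}{aB}\Bigl(\frac a{a_*}\Bigr)^{1/2}\lesssim\frac\Delta{Ba_*}=\eta^{-1/3}\Bigl(\frac\Delta B\Bigr)^{4/3}\lesssim\frac{2^{-4k/3}d^{1/3}\Delta^2}\eta\lesssim\frac{c_1^2L}{\eta n}.$$
So (5.3) holds.

**Step 3: the mean of the estimator must move.** Suppose that a pairwise estimator $Q$ has error at most $d\Delta/30\le1$ with probability at least $1-\epsilon$ throughout $\mathcal P_d$. Clip its entries to $[-3,3]$. The estimator remains pairwise, and it is unchanged whenever its error is at most $1$. Lemma 5.2 applies with $M_0=3$, so
$$H(1)-H(0)\ge\Delta/4.\tag{5.12}$$

**Step 4: the mean cannot move that fast.** This step is a Cramér–Rao type argument. Let $\varphi_{ij\ell}(y,y')$ be the expectation of $Q_{ij}$ when the $\ell$-th pair is set to $(y,y')$ and the other pairs are i.i.d. with law $\pi_t$. Let $\varphi$ be the average over $I\times J$ of $\sum_\ell\varphi_{ij\ell}$. The function $H$ is a polynomial in $t$, and (5.11) gives
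$$H'(t)=\Delta\sum_{b\le a<B}\int\varphi\;d\bigl(o_{2a}\otimes s_a+s_a\otimes o_a\bigr).\tag{5.13}$$

If $k=0$ the sum is empty, which already contradicts (5.12). Otherwise, let $\tau_\ell$ and $\xi_\ell$ be the type and the sign used to generate $X_\ell$. For $i\in I$ put
$$Z_i=\sum_{\ell=1}^n\sum_{b\le a<B}\frac{\mathbf 1\{\tau_\ell=\mathsf R_a\}\,\xi_\ell\operatorname{sign}(X_{\ell i})}{q_aa^2}.$$
The $n$ summands are independent and centred, so
$$\widetilde{\mathbb E}_tZ_i^2=n\sum_{b\le a<B}\frac1{q_aa^4}=\frac{nk^2}\eta .$$

Under $\mathsf R_a$, the coordinate $X_{\ell i}$ is independent of $(\xi_\ell,X_{\ell j})$ for $j\in J$. Weighting the law of $(X_{\ell i},X_{\ell j})$ by $\xi_\ell\operatorname{sign}(X_{\ell i})$ therefore gives the signed measure
$$(2a\,o_{2a})\otimes(\tfrac a2s_a)=a^2\,o_{2a}\otimes s_a .$$
Since $Q_{ij}$ depends only on coordinates $i$ and $j$, and $Z_i$ is centred,
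$$\sum_{b\le a<B}\int\varphi\;d(o_{2a}\otimes s_a)=\frac1{|I|}\sum_{i\in I}\widetilde{\mathbb E}_t\Bigl[Z_i\cdot\frac1{|J|}\sum_{j\in J}(Q-G_t)_{ij}\Bigr].$$
By the Cauchy–Schwarz inequality and Lemma 5.2, the absolute value of this quantity is at most $(\Delta/8)\,k\sqrt{n/\eta}$.

For the columns, weight the type $\mathsf C_a$ by $\xi_\ell\operatorname{sign}(X_{\ell j})$. This gives the measure $\frac{a^2}2s_a\otimes o_a$, so the same argument bounds the other half of the sum in (5.13) by twice that amount. Hence
$$|H'(t)|\le\frac38\Delta^2k\sqrt{n/\eta}=\frac{3c_1k\Psi}{8\sqrt\eta}\,\Delta<\frac\Delta4$$
for small $c_1$, by (5.9). This contradicts (5.12). We conclude that
$$\mathcal R(\mathcal E_{\rm pair})\ge\frac{d\Delta}{30}=\frac{c_1\,d}{30\sqrt n\,\log(1+d^{1/6}/\sqrt L)}.\qquad\square$$
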